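\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\trace}{\mathrm{Tr}}

\title{Consensus for Quantum Networks:\\ From Gossip to Nearly Broadcast Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum gossip drives a connected network of $m$ subsystems to the average of its initial state over all permutations. For subsystems of fixed dimension, we determine up to polylogarithmic factors how fast two-body channels can approach this state on any graph. If $b$ is the broadcast time of the graph, then $O(b\log^7(m/\varepsilon))$ rounds, without auxiliary memory, give an exactly symmetric state within $\varepsilon$ of the gossip limit, and $b/2$ rounds are necessary for $\varepsilon<1/2$. With a three-valued classical flag at each node, the evolution also converges to the gossip limit exactly. On a complete binary tree, at fixed accuracy, our algorithm takes polylogarithmic time, whereas every gossip algorithm takes time at least linear in $m$.
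\end{abstract}

\section{Introduction}

Gossip algorithms compute an average by repeated exchanges between neighbors \cite{boyd}. Mazzarella, Sarlette and Ticozzi \cite{MST} carried them over to networks of $m$ quantum systems, with an exchange that swaps two neighbors with probability $\alpha$. Their main result \cite[Theorem 2]{MST} says that on a connected graph, under cyclic or random selection of edges, every initial state $\rho_0$ converges to
\begin{equation}\label{eq:T}
\rho_*=\T(\rho_0):=\frac1{m!}\sum_{\pi}U_\pi\rho_0U_\pi^\dagger ,
\end{equation}
where $U_\pi$ permutes the subsystems. Each node then holds the network average of every local observable. The theorem does not estimate the time required, and its authors ask what a fully quantum implementation might gain.

Much has since been learned about the speed of gossip. Jafarizadeh \cite{jaf} optimizes its expected rate, using the equality of the spectral gaps of the interchange process and the random walk \cite{CLR}. Alon \cite{alon} bounds the mixing time of that process in terms of the gap. Interactions on cliques are studied in \cite{clique}, and symmetrizing dynamics with other limits in \cite{ticozzi}. Convergence in finite time is impossible with $\alpha=1/2$ and $m\geq3$ \cite{shi}, but possible when $\alpha$ varies \cite{AH}.

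All pairwise gossip schemes share one obstacle: they transport subsystems, and so are slowed by every narrow cut of the graph. Conductance bounds of this kind hold for broad classes of local evolutions \cite{AST}. Even with arbitrary two-qubit gates, implementing a worst-case permutation takes time at least of the order of the inverse vertex expansion \cite{bapat}, which is linear in $m$ on a binary tree.

We show that the \emph{average} over all permutations escapes this obstacle. Keep the locality constraint of \cite{MST}, fix the dimension of the subsystems, and allow general two-body channels in place of swaps. Then, on every connected graph, the optimal time to come within $\varepsilon$ of \eqref{eq:T} equals the time needed to broadcast one bit, up to a factor $O(\log^7(m/\varepsilon))$. No auxiliary memory is used. If each node has a classical flag, the limit is exactly \eqref{eq:T} as well. The algorithm is designed from the graph and uses a common clock, and its constants are very large.

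Our starting point is that $\rho_*$ carries only $O(\log m)$ qubits of information. This fact underlies the compression of identically prepared systems \cite{YCE}. The Schur transform of \cite{BCH} exposes that information by processing the subsystems one after another. We instead extract it, and write it into a fresh symmetric state, with polylogarithmically many operations that address all subsystems at once.

Section \ref{sec:time} defines the model and proves the lower bounds. Section \ref{sec:coll} introduces collective programs and shows how a network runs them without extra memory. Section \ref{sec:alg} builds the algorithm, proves the main result (Theorem \ref{thm:main}) and gives examples. Section \ref{sec:concl} lists open questions. Three technical proofs are in the Appendix.

\section{Consensus Time}\label{sec:time}

\subsection{Protocols and Graph Parameters}

Let $G$ be a connected graph on $m\geq2$ nodes. Each node carries $\Hi=\mathbb C^n$, $n\geq2$, with basis $\ket1,\dots,\ket n$. \emph{All constants in $O(\cdot)$ depend on $n$ only.} We write $\sigma^{(i)}$ for $\sigma$ acting on node $i$, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_\diamond$ for the diamond norm. A state is in \emph{symmetric state consensus} (SSC) if it commutes with all $U_\pi$. Thus $\rho_*$ is the unique SSC state that agrees with $\rho_0$ on all permutation-invariant observables.

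\begin{defin}[Protocol]
A \emph{round} applies a two-body quantum channel on each edge of a matching of $G$. A \emph{protocol} is a sequence of rounds fixed in advance, and $\rho(t)$ is the state after $t$ rounds. In a \emph{flagged protocol} each node also has a classical variable with three values and a fixed initial value, which the channels at that node may read and change.
\end{defin}

Gossip uses the channels $\rho\mapsto(1-\alpha)\rho+\alpha U_{(i,j)}\rho U_{(i,j)}^\dagger$. We let $\alpha\in[0,1]$ depend on the edge and the time. A two-body channel can be applied to nodes at distance $d$ in $2d-1$ rounds, by swapping along a path, acting, and swapping back. This leaves the other nodes unchanged.

\begin{defin}
The \emph{broadcast time} $b=b(G)$ is the least number of matchings along which a message can spread from some node to all others. The \emph{vertex expansion} is $h(G)=\min_{0<|A|\leq m/2}|\partial A|/|A|$, where $\partial A$ is the set of nodes outside $A$ with a neighbor in $A$.
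\end{defin}

Fix an optimal broadcast and join each node to the one that first informs it. This \emph{broadcast tree} has depth and maximum degree at most $b$. Its edges carry times in $\{1,\dots,b\}$ that increase away from the root, and edges with equal times form a matching.

\subsection{Limits on the Speed of Consensus}

\begin{prop}\label{prop:cone}
If a protocol, flagged or not, satisfies $\|\rho(t)-\rho_*\|_1\leq\varepsilon<1/2$ for all $\rho_0$, then $t\geq b/2$.
\end{prop}
\begin{proof}
Fix nodes $x,y$. Let $F$ be the set of nodes that a message from $y$ can reach along the first $t$ matchings, and $F'$ the set of nodes from which a message can reach $x$. We compare two inputs with $\ket1^{\otimes m}$, which $\T$ fixes.

First put $\ket2$ at $y$ only. The probability of finding a $2$ outside $F$ at time $t$ is unaffected, so it is at most $\varepsilon/2$. It is also at least $1-|F|/m-\varepsilon/2$. Hence $|F|>m/2$. Next put $\ket2$ at all nodes outside $F'$. The probability of finding a $2$ at $x$ is unaffected, which gives $|F'|>m/2$ in the same way. So $F\cap F'\neq\emptyset$ for all $x,y$, and running the $t$ matchings twice is a broadcast.
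\end{proof}

Gossip is subject to a second bound, by the usual cut argument.

\begin{prop}\label{prop:cut}
Suppose in addition that every interaction preserves the expectation of $\sum_i(\ket2\bra2)^{(i)}$, as gossip does. Then $t\geq1/(4h(G))$. The same holds for the expected state under a random choice of such rounds.
\end{prop}
\begin{proof}
Let $|A|\leq m/2$, and start with $\ket2$ on $A$ and $\ket1$ elsewhere. The expected number of $2$'s in $A$ must fall from $|A|$ to at most $|A|^2/m+\varepsilon|A|/2\leq3|A|/4$. Only interactions across the cut change it, each by at most one, and a round has at most $|\partial A|$ of them.
\end{proof}

\subsection{Exact Consensus by Gossip}

We shall use a known perfect shuffle \cite{AH} on small sets of nodes, and also when $\varepsilon$ is extremely small.

\begin{lemma}\label{lem:exact}
The symmetrization of $k$ subsystems is a product of $\binom k2$ gossip interactions between them. On $G$, the channel $\T$ can be implemented in $O(mb)$ rounds.
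\end{lemma}
\begin{proof}
Act on $(i,i+1)$ with $\alpha=i/(i+1)$, for $i=1,\dots,k-1$. This brings a uniformly chosen subsystem to position $k$. Continue recursively on the first $k-1$ positions. Starting successive sweeps two steps apart gives fewer than $2k$ layers of disjoint interactions.

For $k=m$, order the nodes so that consecutive ones are at distance at most three in the broadcast tree \cite{sekanina}. Each node of a connecting path is an end of it or adjacent to an end. So a node lies on at most $2(b+1)$ of these paths, and a greedy coloring implements each layer in $O(b)$ rounds.
\end{proof}

\section{Collective Evolutions}\label{sec:coll}

\subsection{The Structure of Symmetric States}

We recall some standard representation theory \cite{GW}. Schur--Weyl duality gives
\[
\Hi^{\otimes m}=\bigoplus_\lambda\V_\lambda\otimes\Sm_\lambda ,
\]
where the \emph{shape} $\lambda=(\lambda_1\geq\dots\geq\lambda_n\geq0)$ runs over partitions of $m$. The operators $g^{\otimes m}$, $g\in U(n)$, act irreducibly on $\V_\lambda$ and span the permutation-invariant operators. Permutations act irreducibly on $\Sm_\lambda$. The channel $\T$ measures $\lambda$, keeps the state of $\V_\lambda$, and makes $\Sm_\lambda$ maximally mixed. Hence $\T=\mathcal D\circ\mathcal C$, where $\mathcal C$ measures $\lambda$ and discards $\Sm_\lambda$, and $\mathcal D$ supplies a maximally mixed $\Sm_\lambda$. The intermediate \emph{code space} $\bigoplus_\lambda\V_\lambda$ has dimension at most
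\begin{equation}\label{eq:dim}
\sum_\lambda(\dim\V_\lambda)^2=\binom{m+n^2-1}{m}\leq(m+1)^{n^2}.
\end{equation}

Put $E_{pq}=\sum_i(\ket p\bra q)^{(i)}$ and $N_p=E_{pp}$. A vector has \emph{weight} $\mu$ if $N_p=\mu_p$ on it for every $p$. Up to a phase, $\V_\lambda$ has one unit vector $v_\lambda$ annihilated by all $E_{pq}$ with $p<q$. This \emph{highest weight vector} has weight $\lambda$. Every weight $\mu$ of $\V_\lambda$ satisfies $\lambda-\mu=\sum_{p<n}k_p(e_p-e_{p+1})$ with integers $k_p\geq0$. Our Lyapunov function will be
\[
\Phi=\sum_{p<q}E_{qp}E_{pq}\geq0,\qquad \ker\Phi=\bigoplus_\lambda v_\lambda\otimes\Sm_\lambda .
\]
Let $\kappa(\mu)=\frac12\sum_p(\mu_p+\frac{n+1}2-p)^2$. The Casimir operator $\sum_{p,q}E_{pq}E_{qp}$ is scalar on $\V_\lambda$, and it equals $2\Phi+2\kappa(N_1,\dots,N_n)$ up to a constant. So on vectors of shape $\lambda$ and weight $\mu$,
\begin{equation}\label{eq:cas}
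\Phi=\kappa(\lambda)-\kappa(\mu)=\sum_{p<n}k_p(\mu_p-\mu_{p+1}+1)+\tfrac12\|\lambda-\mu\|_2^2 .
\end{equation}
In particular, the eigenvalues of $\Phi$ are integers.

\subsection{Collective Programs}

We describe the algorithm on a virtual machine. It has a \emph{controller} made of qubits, initially in $\ket0$, and $m$ \emph{sites} with space $\Hi\oplus\mathbb C^3$. The three extra levels represent vacant sites. Unitaries of $\Hi$ act as the identity on them.

\begin{defin}[Collective program]
A \emph{program} is a sequence of instructions of three kinds:
\begin{enumerate}
\item a unitary on at most two controller qubits;
\item $g^{\otimes m}$, for a one-site unitary $g$, controlled coherently by one controller qubit;
\item the measurement of one controller qubit, followed on outcome $1$ by $\mathcal F^{\otimes m}$, for a one-site channel $\mathcal F$.
\end{enumerate}
A program is \emph{unitary} if it uses only the first two kinds.
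\end{defin}

Every instruction commutes with permutations of the sites. The number of sites in a given level can be written into the controller, coherently and exactly, with $O(\log^2m)$ instructions. Indeed, it suffices to apply $r$-bit phase estimation, with $2^r>m$, to $g^{\otimes m}$, where $g$ multiplies that level by $e^{2\pi i/2^r}$ (compare \cite{WT}). By counting, copying an answer and undoing the count, we can measure a difference of counts, or test a comparison, at the same cost. Conditioning an instruction on a further controller bit costs $O(1)$ instructions.

\subsection{Running a Program on the Network}

The network has neither a controller nor extra levels. We make room for them by compressing blocks of bounded size. Fix a multiple $K$ of $2n$, depending only on $n$, so large that
\begin{equation}\label{eq:K}
Q:=(2K)^{(n+3)^2},\quad d:=\lceil\log_nQ\rceil\qquad\text{satisfy}\qquad 2Q\leq2^{K/(2n)},\quad 3d+4\leq K .
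\end{equation}
Write $\T_B$ for the symmetrization of a set $B$ of subsystems. We use the fact that every unitary on a bounded number of subsystems is exactly a product of two-body unitaries \cite{bry}. By compactness, the number of factors is bounded.

\begin{lemma}\label{lem:room}
If $K\leq|B|<2K$, there is a product $\mathcal M$ of $O(1)$ two-body channels on $B$ such that $\T_B\circ\mathcal M=\T_B$ and all outputs of $\mathcal M$ are supported on one subspace of dimension at most $Q$.
\end{lemma}
The difficulty is that no clean workspace is available at the start. The proof is in Appendix \ref{app:room}.

\begin{prop}\label{prop:run}
Suppose that a program of $L\leq m/(4K)$ instructions, $L\geq1$, induces a channel $\N$ on $\Hi^{\otimes m}$ when the controller is discarded. Then a protocol of $O(Lb)$ rounds implements $\N\circ\bigotimes_B\T_B$ exactly, for some partition of the nodes into blocks $B$.
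\end{prop}
\begin{proof}
\emph{Blocks.} In the broadcast tree choose a maximal family of disjoint connected sets of $K$ nodes, one of which contains the root. Call them \emph{hubs}. Each remaining component has fewer than $K$ nodes. Attach it to the hub containing the parent of its top node. A hub receives at most $Kb$ components. Group them greedily into blocks with sizes in $[K,2K)$, and let the fewer than $K$ leftover nodes form a block together with the hub.

The union of a block and its hub is connected and has fewer than $3K$ nodes. Different hubs can work in parallel, each serving its blocks in turn. So $O(1)$ two-body channels on every block and its hub take $O(b)$ rounds in total.

\emph{Storage.} Apply Lemma \ref{lem:room} to each block, and move the output by a unitary onto $d$ \emph{code nodes}. The other nodes are then in a known pure state. By \eqref{eq:K} we can reserve $2d+2$ of them as workspace, one for a controller qubit, and one node of each hub for a \emph{bus} qubit. Any channel on the code nodes of a block and the bus of its hub is now available: apply a Stinespring unitary with the workspace, then reset the workspace.

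By \eqref{eq:dim}, with $n+3$ in place of $n$, the code nodes can hold the code space of $|B|$ virtual sites. Let $\mathcal C_B,\mathcal D_B$ be the corresponding channels. Since $\mathcal C_B\mathcal M=\mathcal C_B\T_B\mathcal M=\mathcal C_B$, we can arrange that the code nodes hold the image of the input under $\bigotimes_B\mathcal C_B$. There are at least $m/(2K)\geq2L$ controller qubits, which is enough. A gate between two of them takes $O(b)$ rounds along the tree.

\emph{Broadcast.} We claim that a controller qubit can be copied onto all buses by controlled-NOT gates in $O(b)$ rounds. Call a node $v$ \emph{inner} if it or one of its descendants lies in a hub. Let $H(v)$ be the hub of a nearest such node, and let $R(v)$ consist of $H(v)$ and the downward path to it. This path has fewer than $K$ edges. A node $x$ lies in $R(v)$ only if $v$ is fewer than $K$ generations above $x$ or above a node of the hub of $x$. So $x$ lies in at most $K^2$ of these sets.

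First copy the qubit to the root hub. For any other hub $H$, take an earliest informed inner node $v$ with $H(v)=H$, and let $v'$ be its parent. At the time of the edge $v'v$, copy from the bus of $H(v')$, which was served earlier, to the bus of $H$. This takes place in the connected set $R(v')\cup R(v)$ of at most $4K$ nodes. Edges with equal times form a matching, so each such set meets at most $4K^3$ others with the same time. Each of the $b$ times therefore costs $O(1)$ rounds, proving the claim.

\emph{Simulation.} For an instruction of kind 2 or 3, broadcast its control, after measuring it in the latter case. The instruction is then a product of channels $\mathcal O_B$, each acting on a bus and the virtual sites of $B$. Apply $\mathcal C_B\mathcal O_B\mathcal D_B$ to the bus and code nodes, and undo the broadcast. Since $\mathcal D_B\mathcal C_B=\T_B$ commutes with $\mathcal O_B$, this simulates the program on the input $(\bigotimes_B\T_B)(\rho_0)$.

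\emph{Decoding.} The final virtual state is supported on $\Hi^{\otimes m}$. In each block, reset the nodes other than the code nodes. Embed the code space for $\Hi^{\otimes|B|}$ by a unitary onto one copy of each $\V_\nu$ in $\Hi^{\otimes|B|}$, and apply $\T_B$ by Lemma \ref{lem:exact}. This implements $\mathcal D_B$.
\end{proof}

\section{A Fast Algorithm for Quantum Consensus}\label{sec:alg}

The algorithm first moves the state of $\V_\lambda$ into the controller, which leaves the sites in $v_\lambda\otimes\Sm_\lambda$. It then erases the sites and prepares
\[
\omega_\lambda=\ket{v_\lambda}\bra{v_\lambda}\otimes I/\dim\Sm_\lambda .
\]
Finally it reverses the first step.

\subsection{Extracting the Invariant Information}

We reach the highest weight vector by rotating two levels at a time, as Jacobi's method does to diagonalize a matrix. Here $\Phi$ plays the role of the squared off-diagonal norm. Unfavorable moves are undone with the alternating measurements of Marriott and Watrous \cite{MW}, as in quantum Metropolis sampling \cite{temme}. The following estimate, proved in Appendix \ref{app:spin}, shows that some rotation makes progress. Put $c_0=1/64000$ and $R=\lceil\log_2(8000(m+1))\rceil$.

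\begin{lemma}\label{lem:spin}
Consider a spin $j\leq m/2$ in the eigenstate $J_z=z$, where $0\leq z<j$. There is $u\in\{2^{-1},\dots,2^{-R}\}$ such that, for $\theta=2\arcsin\sqrt u$, the outcome $X$ of measuring $J_z\cos\theta+J_x\sin\theta-z$ satisfies $\E X_+\geq c_0(j-z)$, where $X_+=\max(X,0)$.
\end{lemma}

\begin{prop}\label{prop:extract}
For $0<\delta<1/2$ there is a unitary program $W$ of length $O(\log^5(m/\delta))$, and there are isometries $B_\lambda$ from $\V_\lambda$ to the controller, such that $\psi\mapsto W(\ket0\otimes\psi)$ is within $\delta$ in operator norm of the isometry
\[
W_0:\ \xi\otimes\eta\longmapsto B_\lambda\xi\otimes v_\lambda\otimes\eta\qquad(\xi\in\V_\lambda,\ \eta\in\Sm_\lambda).
\]
If some sites are vacant, the same program has this property on the occupied sites.
\end{prop}
\begin{proof}
A \emph{trial} chooses levels $p<q$ and $u\in\{2^{-1},\dots,2^{-R}\}$ uniformly at random. These levels define a collective spin with $J_+=E_{pq}$ and $J_z=(N_p-N_q)/2$. Put $J'=J_z\cos\theta+J_x\sin\theta$, with $\theta$ as in Lemma \ref{lem:spin}. The trial then proceeds as follows, for an integer $M$ chosen below.
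\begin{enumerate}
\item Measure $J_z$. If the result is negative, reverse its sign by a rotation through $\pi$. Call the resulting value $z\geq0$.
\item Prepare a controller qubit in $\ket+$. Measure alternately the projectors
\[
P'=\ket1\bra1\otimes\mathbf 1(J'>z),\qquad P=\ket+\bra+\otimes\mathbf 1(J_z=z),
\]
starting with $P'$. Stop at the first positive answer, or after $M$ measurements.
\item If $P'$ was positive, apply the rotation that carries the eigenspaces of $J'$ to those of $J_z$.
\end{enumerate}

Let $f(z)=(z+(q-p)/2)^2$. By \eqref{eq:cas}, $\Phi+f(J_z)$ depends only on the shape, on $N_p+N_q$ and on the other counts. So the trial conserves it, and the expected decrease of $\Phi$ equals the expected increase of $f(J_z)$. The trial acts separately on the irreducible components of the spin and begins by measuring $J_z$. It therefore suffices to estimate this increase for a vector $\ket{j,z_0}$, on which
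\[
E_{qp}E_{pq}=(j-z_0)(j+z_0+1).
\]
If $z_0=-z<0$, step 1 increases $f$ by at least $2z$ and lowers $E_{qp}E_{pq}$ by exactly $2z$.

On the component in question, $P$ projects onto $\phi=\ket+\ket{j,z}$. Step 2 stays in the span of $\phi$ and $P'\phi$. In this plane, each negative answer is followed by another with probability $\|P'\phi\|^2\leq1/2$. So all $M$ answers are negative with probability at most $2^{1-M}$, in which case $f$ loses at most $(m+n)^2$. In every other case the trial ends with $J_z\geq z$, and $f$ does not decrease. If $z<j$, then with probability at least $1/R$ the value $u$ is as in Lemma \ref{lem:spin}. For this $u$, by Jensen's inequality, a positive first answer contributes an expected gain of at least
\[
\tfrac12\,\E\,[X_+(X_++2z+1)]\geq\tfrac12c_0^2(j-z)(j+z+1).
\]
Averaging over $p<q$, we obtain for every input state
\[
\langle\Phi\rangle_{\rm after}\leq\Big(1-\frac{c_0^2}{n^2R}\Big)\langle\Phi\rangle_{\rm before}+2^{1-M}(m+n)^2 .
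\]

Put $\ell=\log(m/\delta)$. Since $\|\Phi\|=O(m^2)$, a sequence of $O(\ell^2)$ trials with a suitable $M=O(\ell)$ gives $\langle\Phi\rangle\leq\delta^2/4$. As $\Phi$ has integer eigenvalues, the probability of lying outside $\ker\Phi$ is at most $\delta^2/4$. Each measurement, including the selection among the $O(R)$ possible rotations, costs $O(\ell^2)$ instructions. The total is $O(\ell^5)$.

Record all random choices and outcomes coherently in fresh controller qubits. This gives a unitary program $W$, which preserves $\lambda$ and acts trivially on $\Sm_\lambda$. Its output, projected onto $\ker\Phi$, has the form $A_\lambda\xi\otimes v_\lambda\otimes\eta$, with $(1-\delta^2/4)I\leq A_\lambda^\dagger A_\lambda\leq I$. Take $B_\lambda$ to be the polar isometry of $A_\lambda$. The error is at most $\delta/2+\delta^2/4\leq\delta$. The argument used $m$ only as an upper bound on the number of occupied sites.
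\end{proof}

\subsection{Preparing a Symmetric State of Given Shape}

We fill an empty network in stages, keeping the shape inside $\lambda$ by a margin that is halved at each stage.

\begin{prop}\label{prop:prepare}
For $0<\delta<1/2$ there is a program of length $O(\log^7(m/\delta))$ that begins by resetting all sites and ends with their state supported on $\Hi^{\otimes m}$. If the controller holds a shape $\lambda$ as classical input, the final state of the sites is within $\delta$ of $\omega_\lambda$ in trace norm.
\end{prop}
\begin{proof}
We use two subroutines, each with error $O(\delta_1)$.

The first applies Proposition \ref{prop:extract} with accuracy $\delta_1$ and measures the weight. Up to error $2\delta_1$, it measures the shape $\nu$ of the occupied sites and leaves them in $v_\nu\otimes\Sm_\nu$. We call this \emph{reading the shape}.

The second puts exactly $r$ vacant sites into a given level. Mark all vacant sites as candidates, and repeat the following. Each candidate tosses a fair coin, and the heads are counted. If there are at most $r$ heads, fill those sites and subtract their number from $r$. Otherwise, keep only those sites as candidates. The three extra levels stand for idle, candidate and heads. There are always at least $r$ candidates. Two candidates both remain only if their tosses agree, and a last candidate, if it is needed, is filled as soon as it tosses heads. So $r=0$ after $O(\log(m/\delta_1))$ repetitions, except with probability $\delta_1$.

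Suppose for now that both subroutines are exact. Let $s_0$ be the least power of two with $s_0\geq8n^3$, and put
\[
\mu^{(s)}_p=\max(\lambda_p-ps,0).
\]
An \emph{attempt} makes all sites vacant and sets $\nu=0$. It then runs through the powers of two $s$, from the least one that is at least $\max(m,s_0)$ down to $s_0$. At stage $s$ it puts $r_p=\mu_p^{(s)}-\nu_p$ further sites into level $p$, for each $p$, and reads the new shape $\nu'$. It is abandoned unless $\nu'\leq\mu^{(s/2)}$ coordinatewise. Otherwise it continues with $\nu=\nu'$.

We bound the probability of abandoning at stage $s$. Condition on all earlier outcomes and on the positions filled. The old sites are annihilated by every $E_{pq}$ with $p<q$, and the new sites are in a basis vector. Hence, before the shape is read,
\[
\langle\Phi\rangle=\sum_q(q-1)r_q\leq n\sum_q\big(\mu_q^{(s)}-\mu_q^{(2s)}\big)\leq n^3s .
\]
The weight is $\mu=\mu^{(s)}$. Write $\nu'-\mu=\sum_pk_p(e_p-e_{p+1})$, so that $\nu'_p\leq\mu_p+k_p$, with $k_n=0$. If $k_p=\sum_{q>p}(\mu_q-\nu'_q)$ is positive, then $\mu_{p+1}>0$, and therefore
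\[
\mu_p-\mu_{p+1}\geq s,\qquad \mu_p^{(s/2)}\geq\mu_p+s/2 .
\]
Abandoning thus requires some $k_p>s/2$, which by \eqref{eq:cas} forces $\Phi>s^2/2$. By Markov's inequality this has probability at most $2n^3/s$. The sum over all stages is at most $4n^3/s_0\leq1/2$.

After the last stage, $\nu\leq\lambda$ and $r\leq n^2s_0$ sites are vacant. Fill them with maximally mixed states of $\Hi$ and read the shape. The attempt \emph{succeeds} if the result is $\lambda$. By Pieri's rule, $\V_\lambda$ occurs in $\V_\nu\otimes\Hi^{\otimes r}$. By Schur's lemma, the partial trace over $\Hi^{\otimes r}$ of its isotypic projector is a scalar, which is at least $\dim\V_\lambda/\dim\V_\nu$. This ratio is at least $n^{-r}$, because $\V_\nu$ occurs in $\V_\lambda\otimes(\Hi^*)^{\otimes r}$. So an attempt succeeds with probability at least $\frac12n^{-2n^2s_0}$, a constant.

Put $\ell=\log(m/\delta)$. Make $O(\ell)$ attempts, skipping those after the first success, and finally put any vacant site into $\ket1$. There are $O(\ell^2)$ subroutine calls. Taking $\delta_1$ to be a small multiple of $\delta^2/\ell^2$ gives length $O(\ell^7)$, and makes the actual output lie in $v_\lambda\otimes\Sm_\lambda$ with probability at least $1-\delta^2/4$.

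This output is exactly permutation invariant, because all sites were reset and every instruction commutes with permutations. Its normalized projection onto $v_\lambda\otimes\Sm_\lambda$ is therefore $\omega_\lambda$. The fidelity bound for a projection now gives distance at most $2\sqrt{\delta^2/4}=\delta$.
\end{proof}

\subsection{Convergence to Consensus}

The two programs above are approximate. To obtain the exact limit we check their work with a register in superposition over $U(n)$. Such registers appear in generalized phase estimation \cite{harrow} and in the verification of symmetric channels \cite{SCV}. We need one that reproduces the Haar average exactly and is quick to prepare. The proof is in Appendix \ref{app:design}.

\begin{lemma}\label{lem:design}
There are probabilities $w_x$ and unitaries $G_x=g_x^{\otimes m}$, indexed by strings of $O(\log m)$ bits, such that for every operator $A$ on $\Hi^{\otimes m}$,
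\[
\overline A:=\sum_xw_xG_x^\dagger AG_x=\int_{U(n)}(g^{\otimes m})^\dagger A\,g^{\otimes m}\,dg .
\]
The unitary $V=\sum_x\ket x\bra x\otimes G_x$ is a program of length $O(\log m)$. In the implementation of Proposition \ref{prop:run}, a controller unitary taking $\ket0$ to $\ket\chi=\sum_x\sqrt{w_x}\ket x$, or its inverse, takes $O(b\log^3m)$ rounds.
\end{lemma}

\begin{thm}\label{thm:main}
For every $n\geq2$ there is a constant $C_n$ such that, for every connected graph $G$ on $m\geq2$ nodes and every $0\leq\varepsilon<1/2$, the following hold with some
\[
T\leq C_n\,b(G)\,\min\{m,\ \log^7(m/\varepsilon)\},
\]
where the minimum is $m$ if $\varepsilon=0$.
\begin{enumerate}
\item[(a)] There is a protocol of $T$ rounds, without auxiliary memory, whose channel is within $\varepsilon$ of $\T$ in diamond norm. For every $\rho_0$, the state $\rho(T)$ is exactly in SSC and $\|\rho(T)-\rho_*\|_1\leq\varepsilon$.
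\item[(b)] There is a flagged protocol such that, for every $\rho_0$,
\[
\|\rho(t)-\rho_*\|_1\leq\varepsilon\quad\text{for all }t\geq T,\qquad\text{and}\qquad\lim_{t\to\infty}\rho(t)=\rho_* .
\]
\item[(c)] No protocol, flagged or not, brings every $\rho_0$ within $\varepsilon$ of $\rho_*$ at a time $t<b(G)/2$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (c) is Proposition \ref{prop:cone}. For $\varepsilon>0$, the programs below use $L=O(\log^7(m/\varepsilon))$ instructions up to time $T$, and no further controller qubits afterwards. If $\varepsilon=0$, or if $m$ is less than a sufficiently large constant times $\log^7(m/\varepsilon)$, Lemma \ref{lem:exact} proves (a) and (b). We may therefore assume $L\leq m/(4K)$.

(a) Take $\delta=\varepsilon/5$. Apply $W$ from Proposition \ref{prop:extract} and measure the weight. Run Proposition \ref{prop:prepare} on the result, using fresh controller qubits. Then apply $W^\dagger$ and discard the controller. Call the resulting channel $\N$.

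Once the sites have been reset, their joint state with the controller and any reference system is invariant under permutations of the sites. Every later instruction preserves this property. So the output is exactly in SSC.

To compare $\N$ with $\T$ we make three replacements. First replace $W$ by $W_0$, at a cost of $2\delta$ in diamond norm. The sites then lie in $\bigoplus_\lambda v_\lambda\otimes\Sm_\lambda$, where weight and shape coincide. On this subspace $\T$ measures $\lambda$ and outputs $\omega_\lambda$. So, at a cost of $\delta$, we can replace the measurement and the preparation by $\T$. Lastly replace $W_0$ by $W$ again, at a cost of $2\delta$. Since $W$ commutes with permutations, it now cancels against $W^\dagger$ and leaves $\T$. Hence $\|\N-\T\|_\diamond\leq\varepsilon$. Proposition \ref{prop:run} and the identity $\T\circ\bigotimes_B\T_B=\T$ finish the proof of (a).

(b) Let $\N_1=\N$. For $i\geq2$, let $\N_i$ replace every site by the maximally mixed state of $\Hi$. Prepare $\ket\chi$ in a separate controller register. For $i=1,2,\dots$, apply $V$, then $\N_i$, then $V^\dagger$, and measure the projector $\ket\chi\bra\chi$. Stop at the first positive answer.

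We claim that, before each iteration, every Kraus operator from the input to the register and the sites has the form
\begin{equation}\label{eq:form}
\sum_x\sqrt{w_x}\,\ket x\otimes G_x^\dagger AG_x .
\end{equation}
Initially $A=I$. A Kraus operator $Z$ of $\N_i$, placed between $V$ and $V^\dagger$, changes $A$ to $ZA$. A positive answer then gives $\ket\chi\otimes\overline{ZA}$. Since $\overline{ZA}$ commutes with all $G_x$, a negative answer gives \eqref{eq:form} with $ZA-\overline{ZA}$ in place of $A$. This proves the claim.

The procedure stops with probability one. Indeed, by \eqref{eq:form}, after $V$ the register is a mixture of vectors $\sum_x\sqrt{w_x}f(x)\ket x$, where $f$ is a linear combination of matrix entries of $G_x$. For $i\geq2$ such a vector gives a positive answer with weight
\[
n^{-m}\Big\|\sum_xw_xf(x)G_x^\dagger\Big\|_{\rm HS}^2 .
\]
This vanishes only if $f$ is orthogonal in $L^2(w)$ to all the matrix entries, hence to itself. By finite dimensionality, the conditional probability of stopping is bounded below by a positive number independent of $i$ and of the input.

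The output at the stopping time thus defines a channel. Its Kraus operators $\overline{ZA}$ commute with all $g^{\otimes m}$, so it preserves the expectation of every permutation-invariant observable. Its output is in SSC, because each $\N_i$ resets the sites and all later operations commute with permutations. Hence this channel is exactly $\T$. Moreover, if $\N_1$ were equal to $\T$, then $V$ would cancel against $V^\dagger$ and the first answer would be positive. So the first answer is negative with probability at most $\varepsilon/2$.

Run this procedure as in Proposition \ref{prop:run} and Lemma \ref{lem:design}, resetting scratch qubits between iterations. The flags take the values \emph{running}, \emph{decoding} and \emph{stopped}. After each test, broadcast the answer to the flags in $O(b)$ rounds, and reserve $O(b)$ rounds for decoding. These rounds are executed only after a positive answer, and all nodes are idle from then on.

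The first iteration ends at a time $T=O(b\log^7(m/\varepsilon))$. For $t\geq T$, the states $\rho(t)$ and $\rho_*$ share the contributions of all branches that have stopped. Each has a positive remainder whose trace is the probability of not having stopped. That probability is at most $\varepsilon/2$ and tends to zero, which proves (b).
\end{proof}

\emph{Remark:} The limit in (b) is that of \cite[Theorem 2]{MST}. In particular, for $S=\frac1m\sum_i\sigma^{(i)}$ we have $\trace(\sigma^{(i)}\rho(t))\to\trace(S\rho_0)$ at every node, which is $S$-average SSC in the sense of \cite{MST}. In (a), all nodes hold the same value at time $T$, with error at most $\varepsilon\|\sigma\|$. At intermediate times the invariant information is stored in encoded form, and $\trace(S\rho(t))$ need not be constant. By Proposition \ref{prop:cut}, this is unavoidable for any algorithm faster than $1/(4h(G))$.

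\subsection{Examples}

Take $\varepsilon=1/4$. On the complete binary tree, $b\leq2\log_2m$, while a subtree below the root shows that $h\leq2/(m-1)$. By Proposition \ref{prop:cut}, gossip needs at least $(m-1)/8$ rounds, for every schedule and every choice of mixing parameters. Theorem \ref{thm:main} needs $O(\log^8m)$ rounds. The same exponential separation holds for two equal cliques joined by one edge.

If $G$ has diameter $D$ and bounded degree, then $b=\Theta(D)$. The optimal consensus time is then between $D/4$ and $O(D\log^7m)$, whatever the cuts of $G$. The algorithm does not improve on gossip for every graph: on a path, the sweeps of Lemma \ref{lem:exact} already take $O(b)$ rounds.

\section{Conclusions and Research Directions}\label{sec:concl}

For subsystems of fixed dimension, the time needed to approach the limit of quantum gossip is the broadcast time of the network, up to polylogarithmic factors. Narrow cuts, which constrain both gossip and the routing of permutations, do not otherwise matter.

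We have not optimized the exponent $7$, and it is natural to ask whether $O(b)+\mathrm{polylog}(m/\varepsilon)$ rounds suffice. Our constant $C_n$ grows very quickly, so the theorem is not informative when $n$ is comparable to $m$. We also do not know whether the flags can be removed from part (b). Finally, gossip tolerates an unknown and changing graph, and it would be useful to know how much of the speed-up survives in that setting.

\appendices

\section{Proof of Lemma \ref{lem:room}}\label{app:room}

Put $k=|B|$. Let $X,X'\subset\Hi^{\otimes k}$ be orthogonal subspaces of dimension $n^{k-2}$, let $\Pi_{X'}$ project onto $X'$, and let $\iota:X'\to X$ be unitary. The \emph{merge} with Kraus operators $I-\Pi_{X'}$ and $\iota\Pi_{X'}$ is unitarily conjugate to the two-body channel with Kraus operators $I-\ket{2,2}\bra{2,2}$ and $\ket{1,1}\bra{2,2}$. So it is a product of $O(1)$ two-body channels. We use merges whose Kraus operators commute with all $g^{\otimes k}$ on an invariant subspace supporting the state. These preserve all permutation-invariant expectations, and hence the image of the state under $\T_B$.

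For the first merge we need two orthogonal isomorphic $U(n)$-submodules of dimension exactly $n^{k-2}$. It suffices to find them for $k=K$ and tensor with the other subsystems. The one-dimensional module $\det^2$ occurs at least twice in $\Hi^{\otimes2n}$, since the shape $(2,\dots,2)$ has at least two standard tableaux. So a one-dimensional module occurs at least $2^{K/(2n)}\geq2Q$ times in $\Hi^{\otimes K}$.

Group the irreducible summands of $\Hi^{\otimes K}$ into isomorphic pairs. By \eqref{eq:dim}, each summand has dimension at most $Q$, and so do all the unpaired ones together. Set aside $Q$ pairs of dimension one. The first members of the other pairs have total dimension at least $(n^K-3Q)/2\geq n^{K-2}$, since \eqref{eq:K} gives $2Q\leq n^{K-2}$. Select such pairs until the total dimension of their first members lies in $[n^{K-2}-Q,\,n^{K-2}]$, and make up the difference with the pairs set aside. The first and second members span the required $X$ and $X'$. Merge them with an intertwining $\iota$.

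The state is now supported on a submodule $Y$ with $\dim Y^\perp\geq n^{k-2}$. Suppose that $Y$ contains orthogonal isomorphic irreducible submodules $Z,Z'$. Extend $Z'$ by a subspace of $Y^\perp$ to a space $X'$ of dimension $n^{k-2}$. Extend $Z$ to a space $X\perp X'$ of the same dimension, and extend a unitary intertwiner $Z'\to Z$ to $\iota$. On $Y$, the Kraus operators of this merge are $I-\Pi_{Z'}$ and $\iota\Pi_{Z'}$, which are intertwiners. The support shrinks to $Y\ominus Z'$. After at most $n^k$ such steps, $Y$ has no repeated summand, and $\dim Y\leq Q$ by \eqref{eq:dim}. \hfill$\square$

\section{Proof of Lemma \ref{lem:spin}}\label{app:spin}

Put $k=j-z\geq1$, $w=j+z+1$ and $a=kw$. Then $k\leq w\leq m+1$ and $2z\leq w$. Choose $u$ in the given set with
\[
k/8000<uw\leq k/4000 .
\]
Write $c=\cos\theta=1-2u$ and $s=\sin\theta$, so that $s^2=4u(1-u)$. As an operator, $X=cZ+Y$, with $Z=J_z-z$ and $Y=sJ_x-2uz$. For $\psi=\ket{j,z}$ we have $Z\psi=0$ and
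\[
2J_x\psi=\sqrt a\,\ket{j,z+1}+\sqrt{a+2z}\,\ket{j,z-1}.
\]
Consequently
\[
\E X=-2uz\geq-uw,\qquad \E X^2\geq s^2\|J_x\psi\|^2\geq\tfrac32ua .
\]
Next, $X^2\psi=csZJ_x\psi+Y^2\psi$. Using $\|ZJ_x\psi\|=\|J_x\psi\|$ and $\langle ZJ_x\psi,J_x\psi\rangle=-z/2$, we get
\[
\E X^4=c^2s^2\|J_x\psi\|^2+4cs^2uz^2+\|Y^2\psi\|^2 .
\]
On the span of the vectors $\ket{j,z'}$ with $|z'-z|\leq1$, the nonzero squared matrix elements of $J_\pm$ have the form $(k-i)(w+i)$ with $-2\leq i\leq1$. They are at most $3a$. Also $2uz\leq uw\leq\sqrt{ua}$. So the restriction of $Y$ to this span has norm at most $(2\sqrt3+1)\sqrt{ua}\leq5\sqrt{ua}$. The span contains $\psi$ and $Y\psi$, and therefore
\[
\E(X^4-X^2)\leq16u^2z^2+625u^2a^2\leq1000u^2a^2 .
\]
For integers $x$ and $k\geq1$,
\[
|x|\geq\frac{x^2}k-\frac{x^4-x^2}{k^3}.
\]
Indeed, the right side is at most $x^2/k\leq|x|$ when $|x|\leq k$, and it is nonpositive when $|x|\geq k+1$. Since $X$ takes integer values,
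\[
2\,\E X_+=\E|X|+\E X\geq\tfrac32uw-\frac{1000u^2w^2}{k}-uw\geq\frac{uw}4>\frac k{32000}.
\]
\hfill$\square$

\section{Proof of Lemma \ref{lem:design}}\label{app:design}

In Hurwitz's parametrization (see \cite{ZK}), a Haar unitary is a product of $O(1)$ independent factors. Each is a uniform phase on one level, or a real rotation of two levels whose angle $\theta\in[0,2\pi)$ has density proportional to $|\sin2\theta|\sin^{2k}\theta$ for some $0\leq k\leq n-2$. This follows by induction from two facts. A Haar unitary is a random unitary taking $\ket n$ to a uniform unit vector, times an independent Haar element of $U(n-1)$. A uniform unit vector is $(v\sin\theta,e^{i\varphi}\cos\theta)$, with $v$ and $\varphi$ uniform and $\theta$ distributed as above with $k=n-2$.

The integrand in the lemma is a trigonometric polynomial of degree at most $2m$ in each angle. As in Fej\'er's quadrature, we may therefore replace $\frac\pi2|\sin2\theta|$ by its Fourier partial sum
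\[
1-\sum_{l=1}^{m+n}\frac{2\cos4l\theta}{4l^2-1}
\]
without changing the integral. This sum is nonnegative because $\sum_{l\geq1}2/(4l^2-1)=1$. The weighted integrand now has degree at most $6(m+n)$ in each angle. So it is integrated exactly by the grid $2\pi y/N$, $0\leq y<N$, where $N$ is the least power of two above $6(m+n)$. Let $x$ list the grid indices of all the angles, and let $w_x$ be the product of their normalized weights. Each bit of $x$ controls one fixed collective rotation or phase, which gives $V$.

It remains to prepare $O(1)$ prescribed states on $r=\log_2N$ qubits. Each takes $r$ one-qubit rotations, with angles depending on the preceding qubits \cite{GR}. Up to a fixed one-qubit change of basis, such a rotation is a diagonal unitary. So it suffices to implement any diagonal unitary $\ket y\mapsto e^{i\varphi_y}\ket y$ in $O(br^2)$ rounds.

There are at least $m/(2K)$ blocks and $N=O(m)$ strings $y$. In $O(1)$ passes, assign each string to one block, with at most one string per block in each pass. Equality with a given string is a conjunction of $r$ literals. By Barrington's construction \cite{barr}, it is computed by $O(r^2)$ permutations of five levels, each depending on one input bit. Their product is a $5$-cycle if equality holds and the identity otherwise. The order in which the bits are read does not depend on the string.

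For each step, broadcast the required bit, let every block apply its controlled permutation to five levels of its workspace, and undo the broadcast. At the end, each block applies its phase $e^{i\varphi_y}$ if its workspace has left the initial level. Then reverse the steps. The workspaces and buses return to their initial states, and the total cost is $O(br^2)$ rounds. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, pp. 2508--2530, 2006.

\bibitem{MST} L.~Mazzarella, A.~Sarlette, and F.~Ticozzi, ``Consensus for quantum networks: From symmetry to gossip iterations,'' arXiv:1303.4077, 2013.

\bibitem{jaf} S.~Jafarizadeh, ``Optimizing the gossip algorithm with non-uniform clock distribution over classical \& quantum networks,'' arXiv:1512.03551, 2015.

\bibitem{CLR} P.~Caputo, T.~M. Liggett, and T.~Richthammer, ``Proof of Aldous' spectral gap conjecture,'' \emph{J. Amer. Math. Soc.}, vol.~23, pp. 831--851, 2010.

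\bibitem{alon} G.~Alon, ``Spectral comparison on Specht modules and mixing of the interchange process,'' arXiv:2610.22151, 2026.

\bibitem{clique} B.~Li, S.~Li, J.~Wu, and H.~Qi, ``Quantum clique gossiping,'' arXiv:1712.01704, 2017.

\bibitem{ticozzi} F.~Ticozzi, ``Symmetrizing quantum dynamics beyond gossip-type algorithms,'' arXiv:1509.01621, 2015.

\bibitem{shi} G.~Shi, B.~Li, M.~Johansson, and K.~H. Johansson, ``Finite-time convergent gossiping,'' arXiv:1206.0992.

\bibitem{AH} O.~Angel and A.~E. Holroyd, ``Perfect shuffling by lazy swaps,'' arXiv:1802.05200, 2018.

\bibitem{AST} S.~Apers, A.~Sarlette, and F.~Ticozzi, ``Bounding the convergence time of local probabilistic evolution,'' arXiv:1711.06024, 2017.

\bibitem{bapat} A.~Bapat, A.~M. Childs, A.~V. Gorshkov, and E.~Schoute, ``Advantages and limitations of quantum routing,'' arXiv:2206.01766, 2022.

\bibitem{YCE} Y.~Yang, G.~Chiribella, and D.~Ebler, ``Efficient quantum compression for ensembles of identically prepared mixed states,'' \emph{Phys. Rev. Lett.}, vol. 116, 080501, 2016.

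\bibitem{BCH} D.~Bacon, I.~L. Chuang, and A.~W. Harrow, ``Efficient quantum circuits for Schur and Clebsch--Gordan transforms,'' \emph{Phys. Rev. Lett.}, vol.~97, 170502, 2006.

\bibitem{sekanina} M.~Sekanina, ``On an ordering of the set of vertices of a connected graph,'' \emph{Publ. Fac. Sci. Univ. Brno}, no. 412, pp. 137--142, 1960.

\bibitem{GW} R.~Goodman and N.~R. Wallach, \emph{Symmetry, Representations, and Invariants}. Springer, 2009.

\bibitem{WT} Y.~Wang and B.~M. Terhal, ``Preparing Dicke states in a spin ensemble using phase estimation,'' \emph{Phys. Rev. A}, vol. 104, 032407, 2021.

\bibitem{bry} J.-L. Brylinski and R.~Brylinski, ``Universal quantum gates,'' in \emph{Mathematics of Quantum Computation}. Chapman \& Hall/CRC, 2002.

\bibitem{MW} C.~Marriott and J.~Watrous, ``Quantum Arthur--Merlin games,'' \emph{Comput. Complexity}, vol.~14, pp. 122--152, 2005.

\bibitem{temme} K.~Temme, T.~J. Osborne, K.~G. Vollbrecht, D.~Poulin, and F.~Verstraete, ``Quantum Metropolis sampling,'' \emph{Nature}, vol. 471, pp. 87--90, 2011.

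\bibitem{harrow} A.~W. Harrow, ``Applications of coherent classical communication and the Schur transform to quantum information theory,'' Ph.D. thesis, MIT, 2005.

\bibitem{SCV} K.~Tsubouchi, Y.~Mitsuhashi, R.~Takagi, and N.~Yoshioka, ``Symmetric channel verification for purifying noisy quantum channels,'' preprint, 2025.

\bibitem{ZK} K.~\.Zyczkowski and M.~Ku\'s, ``Random unitary matrices,'' \emph{J. Phys. A}, vol.~27, pp. 4235--4245, 1994.

\bibitem{GR} L.~Grover and T.~Rudolph, ``Creating superpositions that correspond to efficiently integrable probability distributions,'' arXiv:quant-ph/0208112, 2002.

\bibitem{barr} D.~A. Barrington, ``Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$,'' \emph{J. Comput. Syst. Sci.}, vol.~38, pp. 150--164, 1989.

\end{thebibliography}

\end{document}
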